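# Summability of minimal flows in Monge's problem with a Finsler cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the minimal flow problem for a weighted norm $k(x)N(v)$ on $\mathbb R^d$, $d\ge2$, has an integrable solution. It has one for every $C^2$ weight and all bounded, compactly supported data if and only if $N$ is 2-uniformly convex. In that case the minimal flow is unique, and data in $L^{p_-}$ and $L^{p_+}$, $1<p_\pm\le\infty$, give a flow in $L^r$, where the conjugate exponents add: $r'=p_-'+p_+'$. This exponent is sharp for weighted $\ell^m$ norms with $1<m<2$ and $d\ge3$, whereas in the plane the full Euclidean $L^p$ estimate holds. The estimates extend to a class of Finsler metrics with $C^{1,1}$ Hamiltonians and use no curvature bound. For bounded data on geodesically convex domains, they give saddle points and weak convergence of the augmented Lagrangian algorithm without discretization.

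**Keywords:** Monge's problem, Finsler distance, transport density, augmented Lagrangian.

**MS Classification:** 49Q22, 49N60, 53C60, 65K10.

## 1 Introduction

Let $f^-$ and $f^+$ be compactly supported probability densities on $\mathbb R^d$, $d\ge2$, and put $f=f^+-f^-$. Let $L$ be a continuous function on $\mathbb R^d\times\mathbb R^d$ such that each $L(x,\cdot)$ is a norm and
$$|v|/C_0\le L(x,v)\le C_0|v|. \tag{1.1}$$
The optimal transport cost for the associated length distance $d_L$ is the value of Beckmann's problem [3]
$$\min\Big\{\int L\Big(x,\frac{d\sigma}{d|\sigma|}\Big)\,d|\sigma|\ :\ -\operatorname{div}\sigma=f\Big\}, \tag{1.2}$$
posed over compactly supported vector measures. We call its solutions *minimal flows*. We ask whether they are functions, and how summable they are.

Benamou, Carlier and Hatchi [4, Section 2] leave this question open. It underlies their numerical method, which looks for a saddle point of an augmented Lagrangian. No such point is guaranteed without an integrable minimal flow, and the Hilbert space form of the algorithm needs a flow in $L^2$.

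For the Euclidean norm, $f^\pm\in L^p$ implies $\sigma\in L^p$. We refer to Feldman and McCann [12], De Pascale, Evans and Pratelli [7], De Pascale and Pratelli [8] and Santambrogio [16]. Dweik [9] proved the Riemannian counterpart. For smooth, strongly convex Finsler metrics and Tonelli Lagrangians, the needle decompositions of Ohta [15] and Assouline [1] control volumes along transport rays by curvature. These tools require smooth, positively curved unit balls. They do not reach weighted $\ell^m$ norms, or the polyhedral metrics with variable coefficients allowed in [4].

We show that the answer changes for such metrics. Call a norm $N$ *2-uniformly convex* if $N^2-c|\cdot|^2$ is convex for some $c>0$. Call $k$ a *weight* if it is positive, $C^2$ and constant outside a compact set. For $L=kN$ we prove the following.

* If $N$ is not 2-uniformly convex, there are a weight and bounded data for which no minimal flow is integrable (Theorem 4.2). This applies to every polyhedral norm and to $\ell^m$ for $m>2$.
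* If $N$ is 2-uniformly convex, with or without corners, the minimal flow is unique and integrable. If $f^\pm\in L^{p_\pm}$ with $1<p_\pm\le\infty$, then
$$\sigma\in L^r,\qquad r'=p_-'+p_+' \tag{1.3}$$
(Theorem 3.4). Thus $L^p$ data give a flow in $L^{2p/(p+1)}$, and bounded data give one in $L^2$. In the plane, $L^p$ data give an $L^p$ flow.
* For $d\ge3$ and $N=\ell^m$, $1<m<2$, the exponent (1.3) is sharp (Theorem 4.3).

The positive results hold more generally under the Hamiltonian assumptions of Section 2.2. Those assumptions also give the full $L^p$ estimate for $C^{1,1}$ Riemannian metrics.

The proof does not bound the contraction of volumes along rays. It bounds the integral of the *product* of the backward and forward Jacobians. To do so, we show that a transport ray is determined by a suitable weighted average of its points, and that the Jacobian of this average dominates the product. The exchange argument is modelled on Mather's crossing lemma [13], and the average on the injectivity of displacement interpolation in McCann's work [14]. To our knowledge, the product estimate and the three results above are new.

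Section 2 introduces the assumptions and proves uniqueness. Section 3 contains the estimates and Section 4 the counterexamples. Section 5 draws the consequences for the algorithm.

## 2 Reformulations

### 2.1 Potentials and calibrated curves

Let $L^*(x,\cdot)$ be the dual norm and $B^*(x)$ its unit ball. A Lipschitz function $u$ is *admissible* if $\nabla u(x)\in B^*(x)$ a.e. By Kantorovich duality (see [4, Section 2]), the value of (1.2) is the maximum of $\langle u,f\rangle$ over admissible $u$. A curve is *calibrated* by $u$ if the increment of $u$ along it equals its $L$-length.

A probability measure $Q$ on curves, whose initial and final points have laws $f^-$ and $f^+$, defines a competitor $\sigma_Q$ in (1.2) by
$$\int F\cdot d\sigma_Q=\int\!\!\int F(\gamma)\cdot\dot\gamma\,ds\,dQ(\gamma). \tag{2.1}$$
If $Q$-almost every curve is calibrated by an admissible $u$, then $u$ is optimal and $\sigma_Q$ is minimal. An optimal plan and a measurable choice of minimizing geodesics provide such a $Q$.

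### 2.2 Hamiltonians

We consider the following assumptions, for some $\Lambda\ge1$.

**(H1)** There is a function $h(x,q)$ on $\mathbb R^{2d}$, convex in $q$ and with $\Lambda$-Lipschitz gradient, such that $B^*(x)=\{q:h(x,q)\le0\}$ and $h(x,0)\le-1/\Lambda$.

**(H2)** The function $h+\Lambda|x|^2/2$ is convex on $\mathbb R^{2d}$.

**(H3)** The function $h-|q|^2/(2\Lambda)$ is convex in $q$.

Conditions (H1) and (H3) imply (H2), after increasing $\Lambda$. Under (H1) and (1.1), $\nabla h$ is bounded on $\{h\le0\}$, and convexity gives
$$q\cdot h_q\ge1/\Lambda\quad\text{on }\{h=0\}. \tag{2.2}$$

**Weighted norms.** By convex duality, $N$ is 2-uniformly convex if and only if $(N^*)^2$ has a Lipschitz gradient. In that case $L=kN$ satisfies (H1) and (H2) for every weight, with $h=N^*(q)^2-k(x)^2$.

**General metrics.** Suppose that $(L^*)^2$ is locally $C^{1,1}$ and that $L$ is independent of $x$ outside a compact set. Let $\chi$ be a cutoff equal to $1$ on $\{|q|\le4C_0\}$. For large $M$,
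$$h=\chi(q)\big(L^*(x,q)^2-1\big)+M(|q|-2C_0)_+^2$$
satisfies (H1). It also satisfies (H3) if $(L^*)^2$ is strongly convex in $q$, uniformly in $x$.

### 2.3 Uniqueness

**Proposition 2.1.** *Under* (H1), *the minimal flow is unique.*

*Proof.* By (2.2) and the implicit function theorem, $L^*$ is locally $C^{1,1}$ on $\{q\ne0\}$. It therefore has a Hamiltonian flow there. Fix an optimal potential $u$ and let $\sigma$ be minimal.

A minimal flow contains no cycles. By Smirnov's decomposition [18], in the form of [17, Theorem 4.10], it is a superposition $\sigma_Q$ without cancellation. Hence $Q$-almost every curve $\gamma$ is calibrated. Since $f^\pm$ are absolutely continuous, we may also assume that $u$ is differentiable at both endpoints.

Parametrize a nonconstant such curve by $L$-length on $[0,\tau]$. Choose $C^1$ functions $\varphi_0\ge u$ and $\varphi_1\le u$ touching $u$ at $\gamma(0)$ and $\gamma(\tau)$ respectively. Then $\gamma$ minimizes $\varphi_0(\gamma(0))-\varphi_1(\gamma(\tau))$ among curves with $L(\gamma,\dot\gamma)\le1$ and free endpoints. This constraint is a Lipschitz differential inclusion with compact convex values. Clarke's Hamiltonian necessary conditions [6, Chapter 3] give an arc $q$ with
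$$(-\dot q,\dot\gamma)\in\partial L^*(\gamma,q),\qquad q(0)=\nabla u(\gamma(0)),\qquad q(\tau)=\nabla u(\gamma(\tau)).$$
As $q(0)\neq0$ and $|\dot q|\le C|q|$, the arc never vanishes. Thus $(\gamma,q)$ is an orbit of the Hamiltonian flow.

Fix a continuous field $F$. If $\nabla u(x)$ exists and is nonzero, follow the orbit from $(x,\nabla u(x))$ as long as its projection is calibrated and $u$ does not exceed its maximum on $\operatorname{spt}f^-\cup\operatorname{spt}f^+$. Let $G(x)$ be the line integral of $F$ along this projection. Put $G=0$ elsewhere. Then $\int_\gamma F=G(\gamma(0))-G(\gamma(\tau))$ for $Q$-almost every $\gamma$. So $\int F\cdot d\sigma=-\langle G,f\rangle$, which does not depend on $\sigma$. ∎

## 3 Summability

### 3.1 Transport rays

In Sections 3.1 and 3.2 we assume (H1), that $h$ is smooth, and that $h_{qq}\ge\varepsilon I$ for some $\varepsilon>0$. The norms need not be even here. The data are supported in a ball of radius $R_0$. Constants $c,C$ depend only on $d,\Lambda,C_0,R_0$, and in particular not on $\varepsilon$.

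Let $\ell(x,\cdot)$ be the Legendre transform of $h(x,\cdot)$, and let $\mathcal A(\gamma)=\int\ell(\gamma,\dot\gamma)$. We have $\ell\ge L$, with equality for the velocities $h_q(x,q)$ with $h(x,q)=0$. Fix an optimal potential $u$. Its increment along any curve is at most $\mathcal A(\gamma)$.

Fix a closed ball $\mathcal B$, of radius at most $C$, containing all minimizing geodesics between points of the supports. A *ray* is a curve in $\mathcal B$ along which the increment of $u$ equals the action. Every calibrated curve in $\mathcal B$ can be reparametrized as a ray. For $a,b>0$, let $E_{a,b}$ be the compact set of points $\gamma(0)$, where $\gamma$ is a ray on $[-a,b]$. Put $E=\bigcup E_{a,b}$.

We use the following standard facts [5, 11]; see also [2, Lemma 2.10].

* Rays lift to orbits of the Hamiltonian flow of $h$ in $\{h=0\}$.
* The function $u$ is differentiable on $E$. At every point of a ray where $\nabla u$ exists, endpoints included, it equals the momentum of the ray.
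* On each $E_{a,b}$, $\nabla u$ is Lipschitz and the first-order Taylor remainder of $u$ is quadratic. The constants in this last fact will play no role.

So each $z\in E$ lies on a unique maximal ray $s\mapsto X_s(z)$, with $X_0(z)=z$, defined on an interval $[-a(z),b(z)]$. By (2.2), $a(z)$ and $b(z)$ are at most some $T\le C$.

By Whitney's extension theorem, $u$ and $\nabla u$ agree on $E_{a,b}$ with a $C^{1,1}$ function and its gradient. Hence at almost every $z\in E$, $u$ has a symmetric approximate Hessian $S$, and the corresponding second-order expansion holds on a set of density one at $z$. Fix such a point. Along its ray put $A=h_{qq}$, $B=D_xh_q$ and $D=h_{xx}$. The approximate differential of $X_s$ at $z$ is $Y(s)$, where
$$Y'=AP+BY,\qquad P'=-B^TP-DY,\qquad Y(0)=I,\quad P(0)=S. \tag{3.1}$$
We write $J_s(z)=|\det Y(s)|$.

Put $\Gamma=A^{-1/2}B$. Differentiating the Legendre transform gives
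$$D^2\ell\,[(\alpha,\dot\alpha),(\beta,\dot\beta)]=(A^{-1/2}\dot\alpha-\Gamma\alpha)\cdot(A^{-1/2}\dot\beta-\Gamma\beta)-D\alpha\cdot\beta. \tag{3.2}$$
Under (H2) we have $B^TA^{-1}B\le D+\Lambda I$. Hence $\|\Gamma\|\le C$ on all of phase space.

Let $b\le b(z)$. Among curves ending at $X_b(z)$, the ray minimizes $u(\gamma(0))+\mathcal A(\gamma)$. Its second variation gives
$$S\xi(0)\cdot\xi(0)+\int_0^b\Big(|A^{-1/2}\xi'-\Gamma\xi|^2-D\xi\cdot\xi\Big)\ge0\qquad\text{if }\xi(b)=0. \tag{3.3}$$
The same holds on $[-a,0]$, with $-S$ in place of $S$, if $\xi(-a)=0$.

### 3.2 Averaging along rays

Let $K$ be a large constant, depending only on $d$ and $\Lambda$, and set
$$\theta(s)=\frac1{1+e^{-2Ks}}.$$
For a curve on $[-a,b]$ define
$$\Theta(\gamma)=\gamma(0)+\int_0^b(1-\theta)\dot\gamma-\int_{-a}^0\theta\dot\gamma .$$
Integration by parts gives
$$\Theta(\gamma)=\theta(-a)\gamma(-a)+\int_{-a}^b\theta'\gamma+(1-\theta(b))\gamma(b).$$
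So $\Theta(\gamma)$ is a convex combination of points of $\gamma$.

**Lemma 3.1.** *Under* (H2), *two rays on $[-a,b]$ with the same average $\Theta$ coincide.*

*Proof.* Let $\gamma$ and $\gamma+\delta$ be the rays, so that $\Theta(\delta)=0$. Put
$$\alpha(s)=\int_{-a}^s\theta\dot\delta,\qquad \beta(s)=-\int_s^b(1-\theta)\dot\delta .$$
The function $\delta-\alpha-\beta$ is constant and equal to $\Theta(\delta)$, so $\delta=\alpha+\beta$. The curves $\gamma+\alpha$ and $\gamma+\beta$ therefore join the initial point of each ray to the final point of the other. Comparing their actions with the increments of $u$ gives
$$0\ge\mathcal A(\gamma+\alpha+\beta)-\mathcal A(\gamma+\alpha)-\mathcal A(\gamma+\beta)+\mathcal A(\gamma).$$
The right side is the integral in $s$ of (3.2), averaged over the curves $\gamma+t_1\alpha+t_2\beta$ with $t_1,t_2\in[0,1]$. Put $w=A^{-1/2}\dot\delta$ and note that $\theta/(1-\theta)=e^{2Ks}$. By Young's inequality, the integrand satisfies
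$$(\theta w-\Gamma\alpha)\cdot((1-\theta)w-\Gamma\beta)-D\alpha\cdot\beta\ \ge\ \tfrac12\theta(1-\theta)|w|^2-C\big(e^{-2Ks}|\alpha|^2+e^{2Ks}|\beta|^2\big),$$
with $C$ depending only on $\Lambda$.

Let $g=\sqrt{\theta(1-\theta)}\,\dot\delta$, so that $\theta(1-\theta)|w|^2\ge|g|^2/\Lambda$. The functions $e^{-Ks}\alpha$ and $-e^{Ks}\beta$ are convolutions of $g$ with one-sided exponentials of integral $1/K$. Their $L^2$ norms are thus at most $\|g\|_2/K$. We obtain
$$0\ge\Big(\frac1{2\Lambda}-\frac{2C}{K^2}\Big)\|g\|_2^2 .$$
For large $K$ this forces $\dot\delta=0$, and then $\delta=\Theta(\delta)=0$. ∎

Let $\omega(s)=(1+e^{2K|s|})^{-1}$, which equals $1-\theta$ for $s\ge0$ and $\theta$ for $s\le0$. The map $z\mapsto\Theta(X_\cdot(z))$ is Lipschitz on $E_{a,b}$, with approximate differential
$$\mathcal T=I+\int_0^b\omega Y'-\int_{-a}^0\omega Y'.$$
Define the symmetric matrices
$$R_+=\Big(\int_0^b\omega A\Big)^{1/2},\qquad R_-=\Big(\int_{-a}^0\omega A\Big)^{1/2},\qquad\Sigma_\pm=\pm R_\pm SR_\pm .$$

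**Lemma 3.2.** *Under* (H2), *at almost every point of $E_{a,b}$ we have $\Sigma_\pm\ge-\frac23I$ and*
$$J_b\le C\det(I+\Sigma_+),\qquad J_{-a}\le C\det(I+\Sigma_-),\qquad \det\mathcal T\ge c\det(I+\Sigma_-)\det(I+\Sigma_+).$$

*Proof.* We treat $[0,b]$; the interval $[-a,0]$ is symmetric. Write $\|g\|^2=\int_0^b\omega|g|^2$. Since $\frac12e^{-2Ks}\le\omega\le e^{-2Ks}$, we have $\|1\|\le K^{-1/2}$ and $\|\int_0^{\,\cdot}g\|\le2K^{-1}\|g\|$. The definition of $R_+$ and the Cauchy–Schwarz inequality give
$$\|A^{1/2}e\|=|R_+e|,\qquad\Big|R_+^{-1}\int_0^b\omega A^{1/2}g\Big|\le\|g\|. \tag{3.4}$$
Also $\|R_\pm\|\le1$ for large $K$. Constants that are multiplied by negative powers of $K$ below depend only on $d$ and $\Lambda$.

*Step 1: lower bound on $\Sigma_+$.* Test (3.3) with $\xi(s)=-\int_s^b\omega AR_+^{-1}e$. Then $\xi(0)=-R_+e$. Since $\omega\le\frac12$, (3.4) gives $\int_0^b|A^{-1/2}\xi'|^2\le\frac12|e|^2$. Moreover $|\xi(s)|\le Ce^{-Ks}K^{-1/2}|e|$, so $\int_0^b|\xi|^2\le CK^{-2}|e|^2$. Therefore
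$$\Sigma_+\ge-\big(\tfrac12+CK^{-1}\big)I\ge-\tfrac23I .$$

*Step 2: structure of $Y$.* Let $(\xi,\eta)$ be a vector solution of the system in (3.1), with arbitrary initial value $(\xi_0,\eta_0)$. Put $w=A^{1/2}\eta+\Gamma\xi$. Then $\xi'=A^{1/2}w$ and $\eta'=-\Gamma^T(w-\Gamma\xi)-D\xi$. Hence
$$\|\xi\|+\|\eta-\eta_0\|\le K^{-1/2}|\xi_0|+CK^{-1}(\|w\|+\|\xi\|),\qquad\|w-A^{1/2}\eta_0\|\le C(\|\xi\|+\|\eta-\eta_0\|).$$
For large $K$ we can absorb terms and obtain
$$\|w-A^{1/2}\eta_0\|\le CK^{-1/2}(|\xi_0|+|R_+\eta_0|).$$
By (3.4) and linearity,
$$\int_0^b\omega Y'=R_+\big(F_++(I+G_+)R_+S\big),\qquad\|F_+\|+\|G_+\|\le CK^{-1/2}. \tag{3.5}$$
The same formula holds on $[-a,0]$, with matrices $R_-,F_-,G_-$.

Next apply (3.4) to $g=w/\omega$, using $1/\omega\le2e^{2KT}$. This gives $Y(b)=I+R_+(F+GR_+S)$, with $F$ and $G$ bounded in terms of $K$, $T$ and $\Lambda$. The identity $\det(I+MM')=\det(I+M'M)$ yields
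$$\det Y(b)=\det(I+FR_++G\Sigma_+).$$
By Step 1, $(I+\Sigma_+)^{-1}$ and $\Sigma_+(I+\Sigma_+)^{-1}$ are bounded. This proves the bound on $J_b$.

*Step 3: the determinant of $\mathcal T$.* Introduce the block matrices
$$\mathcal R=(R_-\ \ R_+),\qquad\mathcal F=\begin{pmatrix}-F_-\\F_+\end{pmatrix},\qquad\mathcal G=\operatorname{diag}(G_-,G_+),\qquad\mathcal J=\operatorname{diag}(-I,I).$$
By (3.5), $\mathcal T=I+\mathcal R\big(\mathcal F+(I+\mathcal G)\mathcal J\mathcal R^TS\big)$. The same determinant identity gives $\det\mathcal T=\det(I+\mathcal G)\det\mathcal M$, where
$$\mathcal M=(I+\mathcal G)^{-1}(I+\mathcal F\mathcal R)+\begin{pmatrix}\Sigma_-&-R_-SR_+\\R_+SR_-&\Sigma_+\end{pmatrix}.$$
The first term is $I+O(K^{-1/2})$. In the second, the off-diagonal blocks form a skew-symmetric matrix, because $S$ is symmetric. For large $K$, the symmetric part of $\mathcal M$ is therefore at least
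$$\operatorname{diag}\big(\tfrac56I+\Sigma_-,\ \tfrac56I+\Sigma_+\big)\ \ge\ \tfrac12\operatorname{diag}(I+\Sigma_-,\ I+\Sigma_+).$$
Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant (the Ostrowski–Taussky inequality). The result follows. ∎

We now fix $K$ so that both lemmas hold. The map $z\mapsto\Theta(X_\cdot(z))$ is injective on $E_{a,b}$ and takes values in $\mathcal B$. The area formula then gives the key estimate
$$\int_{E_{a,b}}J_{-a}\,J_b\,dz\le C\qquad\text{for all }a,b>0. \tag{3.6}$$

In two cases there is also a pointwise bound.

**Lemma 3.3.** *Assume that $d=2$ or that* (H3) *holds. For almost every $z\in E$, either $J_s(z)\le C$ on $[-a(z),0]$, or $J_s(z)\le C$ on $[0,b(z)]$.*

*Proof.* Assume (H3) and, by symmetry, $a(z)\le b(z)$. Take $b=b(z)$ and any $a\le a(z)$. Then $R_-^2\le\Lambda^2R_+^2$, so $\Sigma_+\ge-\frac23I$ implies $\Sigma_-\le\Lambda^2I$. Lemma 3.2 gives $J_{-a}\le C$.

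Now let $d=2$. Differentiating $h(z,\nabla u(z))=0$ on $E$ gives $Sh_q=-h_x$, and $|h_q|\ge c$ by (2.2). So one eigenvalue of $S$ lies in $[-C,C]$. Consequently $S\le CI$ or $S\ge-CI$. By time reversal it suffices to treat the first case.

The matrix $Y(s)$ is invertible for $0\le s<b(z)$. Indeed, suppose $Y(s_0)e=0$. The field equal to $Ye$ up to $s_0$ and to zero afterwards gives equality in (3.3). It is thus a minimizer of the form, hence $C^1$. This forces $P(s_0)e=0$, and so $e=0$.

The symmetric matrix $S(s)=PY^{-1}$ satisfies
$$S'=-SAS-SB-B^TS-D .$$
Since $SAS\ge0$, comparison with the linear equation gives $S(s)\le CI$. Therefore $(\log\det Y)'=\operatorname{tr}(AS+B)\le C$. ∎

### 3.3 Estimates on the flow

We now drop the smoothness assumptions on $h$.

**Theorem 3.4.** *Assume* (H1), *and also* (H2) *if $d\ge3$. Let $f^\pm$ be probability densities supported in a ball of radius $R_0$. Then the minimal flow $\sigma$ is integrable, and the following hold with $C=C(d,\Lambda,C_0,R_0)$.*

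1. *If $1<p_\pm\le\infty$ and $r'=p_-'+p_+'$, then*
$$\|\sigma\|_r\le C\,\|f^-\|_{p_-}^{p_-'/r'}\,\|f^+\|_{p_+}^{p_+'/r'} .$$
2. *If $d=2$ or* (H3) *holds, then $\|\sigma\|_p\le C(\|f^-\|_p+\|f^+\|_p)$ for $1\le p\le\infty$.*

*Proof.* Suppose first that $h$ is as in Section 3.1. Choose $Q$ concentrated on rays $\gamma:[0,\tau(\gamma)]\to\mathcal B$, so that $\sigma=\sigma_Q$. Then $|\sigma|\le C\rho$, where $\rho=\int\int_0^\tau\delta_{\gamma(s)}\,ds\,dQ$. For $g\ge0$ and $z\in E$ define
$$I_-g(z)=\int_0^{a(z)}g(X_{-a}(z))\,J_{-a}(z)\,da,\qquad I_+g(z)=\int_0^{b(z)}g(X_b(z))\,J_b(z)\,db ,$$
and set these functions to zero outside $E$.

Let $E_a=\{z\in E:a(z)\ge a\}$. For a Borel function $\phi\ge0$, the area formula gives
$$\int_{\{\tau>a\}}\phi(\gamma(a))\,dQ\le\int f^-(x)\sum_{z\in E_a,\ X_{-a}(z)=x}\phi(z)\,dx=\int_{E_a}\phi\,f^-(X_{-a})\,J_{-a}\,dz .$$
The sum has at most one term whenever $u$ is differentiable at $x$. Integrating in $a$, and arguing symmetrically from the final points, we find
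$$\rho\le\min(I_-f^-,\,I_+f^+),\qquad\|I_\pm g\|_1\le T\|g\|_1 . \tag{3.7}$$

Put $V_\pm=I_\pm1_{\mathcal B}$. Under (H2), integrating (3.6) in $a$ and $b$ gives
$$\int V_-V_+\le C. \tag{3.8}$$
If $d=2$ or (H3) holds, Lemma 3.3 gives $\min(V_-,V_+)\le C$. Together with (3.7), this also implies (3.8).

Let $U_\pm=I_\pm\big((f^\pm)^{p_\pm}\big)$. Hölder's inequality gives $\rho\le U_\pm^{1/p_\pm}V_\pm^{1/p_\pm'}$, where $U_\pm^{1/p_\pm}$ is read as $\|f^\pm\|_\infty$ if $p_\pm=\infty$. Take the geometric mean of these two bounds with weights $\vartheta_\pm=p_\pm'/r'$:
$$\rho\le U_-^{\vartheta_-/p_-}\,U_+^{\vartheta_+/p_+}\,(V_-V_+)^{1/r'} .$$
The three exponents add up to $1/r$. Assertion 1 now follows from Hölder's inequality, (3.7) and (3.8). For assertion 2, take $p_\pm=p$ and use $\rho\le C\max(U_-,U_+)^{1/p}$.

For merely integrable data, (3.7) gives, for every $n$,
$$\rho\le n\sqrt{V_-V_+}+I_-(f^--n)_++I_+(f^+-n)_+ . \tag{3.9}$$
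The first term has $L^2$ norm at most $Cn$. The other two tend to zero in $L^1$ as $n\to\infty$, at a rate depending only on the data and $T$.

For general $h$, let $h_\varepsilon$ be a mollification of $h$ plus $\varepsilon|q|^2$. It satisfies the same assumptions, with uniform constants. Let $L_\varepsilon(x,\cdot)$ be the support function of $\{h_\varepsilon(x,\cdot)\le0\}$. Since $h(x,0)\le-1/\Lambda$ and $|h_\varepsilon-h|\le C\varepsilon$ for bounded $q$, convexity gives $(1-C\varepsilon)L\le L_\varepsilon\le(1+C\varepsilon)L$.

The corresponding flows are supported in a fixed ball and are equi-integrable by (3.9). A subsequence converges weakly in $L^1$. By lower semicontinuity, its limit is minimal for $L$ and satisfies the estimates. By Proposition 2.1 it is the only minimal flow. ∎

## 4 Counterexamples

### 4.1 Norms that are not 2-uniformly convex

Assume that $N$ is not 2-uniformly convex. We shall compress a parallel beam by a fixed factor, using an array of prisms whose weight is arbitrarily close to $1$ in $C^2$. Repeating this infinitely often concentrates the flow on a null set.

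**Degenerate directions.** The ratio $(N^*(q+e)-1)/|e|^2$ is unbounded over the triples with
$$N^*(q)=1,\qquad v\in\partial N^*(q),\qquad e\cdot v=0,\qquad e\ne0 .$$
Suppose it were bounded. Writing $w=(w\cdot v)q+e$ and using homogeneity, we would get $N^*(q+w)^2\le1+2w\cdot v+C|w|^2$ for all $w$. The convex function $(N^*)^2$ would then have a Lipschitz gradient, a contradiction.

Take a sequence of triples along which the ratio tends to infinity. Replace each $e$ by the multiple $\beta e$, $|\beta|\ge1$, that maximizes the ratio. Omitting the index, put
$$\varepsilon=N^*(q+e)-1,\qquad g(\beta)=\frac{N^*(q+\beta e)-1}{\varepsilon}.$$
Then $g$ is convex and nonnegative, and
$$g(0)=0,\qquad g(1)=1,\qquad g(\beta)\le\beta^2\ \text{ for }|\beta|\ge1,\qquad|e|^2/\varepsilon\to0 . \tag{4.1}$$
Since $\varepsilon\le C|e|$, both $e$ and $\varepsilon$ tend to zero. We may assume $q\to q_\infty$. Choose linear coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with $t=q_\infty\cdot x$ and $(1,0)\in\partial N^*(q_\infty)$.

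**Layers.** Let $q_0\ne q_1$ be covectors. Let $\nu$ be a multiple of $q_1-q_0$ such that $\nu\cdot v'\ge c>0$ for all subgradients $v'$ of $N^*$ along $[q_0,q_1]$. Then $N^*$ is strictly monotone on this segment. Fix a smooth step $\chi$, increasing from $0$ to $1$ on $[-1,1]$, and put
$$k(x)=N^*(q_0)+\big(N^*(q_1)-N^*(q_0)\big)\,\chi\Big(\frac{\nu\cdot x-c_0}{\vartheta}\Big).$$
Exactly one point of the segment has dual norm $k(x)$. It is a continuous function of $\nu\cdot x$, hence the gradient of a $C^1$ function $u$.

Select a Borel velocity in $\partial N^*(\nabla u)$ that depends only on $\nu\cdot x$, with prescribed constant values on the two sides of the layer. Its integral curves are obtained by quadrature, with $\nu\cdot x$ as parameter. They are calibrated for $kN$, and they differ by translations parallel to the layer. So incoming lines are sent to outgoing lines by an affine map, whose linear part is the same as for a sharp interface.

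**Lemma 4.1.** *For all sufficiently small $\tau,\eta>0$, there are a smooth function $k$ and a $C^1$ function $u$ on $\{|y|\le4\}$, a compact set $G\subset\{|y|\le2\}$ and a continuous map $F:G\to\mathbb R^{d-1}$ with the following properties.*

1. *$N^*(\nabla u)\le k$ and $\|k-1\|_{C^2}\le\eta$. Moreover $(k,\nabla u)=(1,q_\infty)$ for $t\le-\tau$, and $(k,\nabla u)=(\lambda,\lambda q_\infty)$ for $t\ge\tau$, with $\lambda$ constant.*
2. *For $y\in G$, a calibrated curve joins $(-\tau,y)$ to $(\tau,F(y))$. It is a graph over $t$, with slope bounded by a constant depending only on $N$.*
3. *$0\in G=-G$, the map $F-F(0)$ is odd, and $|\{|y|\le2\}\setminus G|\le\eta$. The set $G$ is a finite union of compact pieces, on each of which $F$ is affine with Jacobian in $[\frac14,\frac{24}{25}]$.*

*Proof.* We fix $\tau$, $\eta$ and a small $\eta'>0$, and then take a triple far along the sequence.

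*Step 1: one prism.* Put $\tau'=\tau/10$ and use the variables
$$z_1=\frac{q\cdot x}{\tau'},\qquad z_2=\frac{e\cdot x}{\varepsilon\tau'}+c_1 .$$
For $u=q\cdot x+\varepsilon\tau'U(z)$ and $k=1+\varepsilon W(z)$, the constraint $N^*(\nabla u)\le k$ reads $\mathcal H(\nabla U)\le W$, where
$$\mathcal H(\alpha,\beta)=\alpha+(1+\varepsilon\alpha)\,g\Big(\frac\beta{1+\varepsilon\alpha}\Big).$$
Let $\mu=40$. For $-2\mu\le\alpha\le0$ we have $\mathcal H(\alpha,0)=\alpha$ and $|\mathcal H(\alpha,\beta)|\le C(1+\beta^2)$.

Suppose also that $0\le\beta\le1$, and put $\beta'=\beta/(1+\varepsilon\alpha)\in[0,2]$. A velocity $v'\in\partial N^*(q+\beta'e)$ has components $(w_1,w_2)=(q\cdot v',\,e\cdot v'/\varepsilon)$ in the variables $z$, up to a common factor. Here $w_2\in\partial g(\beta')$, so (4.1) gives $|w_2|\le9$. Also $w_1=N^*(q+\beta'e)-\varepsilon\beta'w_2$ and $w_1\le1$, so $w_1\in[\frac12,1]$. Hence $\mu w_1\pm w_2\ge11$.

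We can therefore use two layers, $\{|\mu z_1-z_2|\le\vartheta\}$ and $\{|\mu z_1+z_2|\le\vartheta\}$, to pass through the states
$$\nabla U=(0,0),\qquad(-\mu,1),\qquad(-2\mu,0).$$
Define $U$ and $W$ on the whole plane by adding the contributions of the two layers. The layers are disjoint in $\{z_2<-\vartheta\}$, and there $\mathcal H(\nabla U)=W$.

In the first and last states use the velocity $v$, whose components are $(1,0)$. In the middle state $\beta'\ge1$, so its velocity has $w_2\ge1$. A curve entering at height $z_2=j\in[-1+\eta',-\eta']$ leaves at height $\kappa j+O(\vartheta)$, the last term being independent of $j$, where
$$\kappa=\frac{\mu w_1-w_2}{\mu w_1+w_2}\in\Big[\frac{11}{29},\frac{39}{41}\Big].$$
If $\vartheta$ is a small enough multiple of $\eta'$, the whole curve stays at heights in $\mathcal I=[-1+\eta'/4,-\eta'/4]$.

*Step 2: a periodic array.* On $-1\le z_2\le0$, the functions $U$ and $W$ are independent of $z_2$ for $|z_1|\ge\frac12$. Choose cutoffs $\psi(z_2)$ and $\tilde\psi(z_2)$, supported in $(-1,-\vartheta)$, with $\tilde\psi=1$ on $\mathcal I$ and $\psi=1$ near $\operatorname{spt}\tilde\psi$. Put
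$$\tilde U=\psi U+(1-\psi)U(z_1,0),\qquad\tilde W=\tilde\psi W+(1-\tilde\psi)W_0(z_1).$$
Here $W_0$ is smooth, equals $0$ for $z_1\le-1$ and $-2\mu$ for $z_1\ge1$, and dominates $\mathcal H(\nabla\tilde U)$. Since $-2\mu\le\partial_1\tilde U\le0$ and $|\partial_2\tilde U|\le C(\eta')$, we can choose $W_0$ depending only on $\eta'$.

Extend both functions 1-periodically in $z_2$. Then $\mathcal H(\nabla\tilde U)\le\tilde W$, the curves of Step 1 remain calibrated, and
$$\|\varepsilon\tilde W\|_{C^2_x}\le C(\tau,\eta')\big(\varepsilon+|e|+|e|^2/\varepsilon\big)\to0 .$$

Consider the map induced by the curves from $\{z_1=-1\}$ to $\{z_1=1\}$. It commutes with the translations of these hyperplanes that change $z_2$ by an integer. On each strip $z_2\in\mathbb Z+[-1+\eta',-\eta']$ it is affine, with Jacobian $\kappa$. It is therefore odd about any point of height $-\frac12$ and its image. The period of the strips is at most $C\varepsilon\tau'/|e|\le C$, because $e\cdot v=0$ and $q\cdot v=1$. So the strips cover any fixed ball up to a set of measure $O(\eta')$.

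*Step 3: matching the directions.* Choose $\delta>0$ with $\delta\to0$ and $|q-q_\infty|/\delta\to0$. Before the array, insert a layer from $q_\infty$ to $(1+\delta)q$, and multiply the pair $(k,u)$ of the array by $1+\delta$. The beam leaves the array with a covector $\lambda'q$. After it, insert a layer from $\lambda'q$ to $\lambda q_\infty$, where $\lambda=(1+\delta)\lambda'$.

The normals of these layers can be taken to be $q+(q-q_\infty)/\delta$ and $q_\infty+(q_\infty-q)/\delta$. Both tend to $q_\infty$. Centre the layers at $t=\mp\tau/2$ on the axis, with half-thickness $\tau/10$. Far along the sequence, the layers and the array are disjoint in $\{|y|\le4\}$. The weights of the layers tend to $1$ in $C^2$, and their transverse maps have linear parts tending to the identity.

Choose $c_1$ so that the curve from $(-\tau,0)$ enters the array at height $-\frac12$. Let $G$ be the set of $y$ with $|y|\le2$ whose curves enter the strips. All covectors along the curves are close to $q_\infty$, which bounds the slopes. For $\eta'$ a small multiple of $\eta$, all the assertions follow. ∎

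**Theorem 4.2.** *For a norm $N$ on $\mathbb R^d$, $d\ge2$, the following are equivalent.*

1. *$N$ is 2-uniformly convex.*
2. *For every weight $k$ and all integrable data, problem* (1.2) *with $L=kN$ has a solution in $L^1$.*
3. *For every weight and all bounded data, it has a solution in $L^2$.*
4. *For every weight and all bounded data, it has a solution in $L^1$.*

*Proof.* By Theorem 3.4, statement 1 implies 2 and 3. Each of these implies 4. Suppose now that 1 fails.

*Compression.* Start with the horizontal lines labelled by $G_0=\{|y|\le1\}$. For $j\ge1$, place a block from Lemma 4.1, with parameters $\tau_j$ and $\eta_j\le2^{-j}$, at $t=-1-2^{-j}$. Centre it on the curve labelled $0$, and multiply its pair $(k,u)$ by the current constant value of the weight. Take the $\tau_j$ so small that the blocks are disjoint and the total transverse displacement is at most $\frac12$. Between blocks the curves are horizontal.

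Let $G_j$ be the set of labels retained by the first $j$ blocks, and let $\Psi_j$ give their transverse positions afterwards. Then $G_j$ is compact and symmetric, and $\Psi_j-\Psi_j(0)$ is odd. The map $\Psi_j$ has finitely many nondegenerate affine pieces, and
$$|\Psi_j(G_j)|\le(24/25)^j|G_0| .$$
We can thus make two further choices inductively. First, take $\eta_{j+1}$ so small that $|G_j\setminus G_{j+1}|\le2^{-j-2}|G_0|$. Second, take all later $\tau_i$ so small that the curves remain in a neighbourhood of $\Psi_j(G_j)$ of measure at most $2(24/25)^j|G_0|$.

The set $G_\infty=\bigcap G_j$ then has positive measure. The maps $\Psi_j$ converge uniformly on it to a map $\Psi$, and $Z=\Psi(G_\infty)$ is a compact null set. Translate in $y$ so that $\Psi(0)=0$; then $\Psi$ is odd.

The total weight $k$ is the product of the block weights. Since $\sum\eta_j<\infty$, it is positive and $C^2$ on $\{t\le0,\ |y|\le3\}$. For $-1\le t\le0$ it is a constant $k_\infty$, and we may normalize the Lipschitz potential so that $u=k_\infty t$ there.

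*Expansion.* For $t>0$ put $k(x)=k(-x)$ and $u(x)=-u(-x)$. Continue the curve with label $y$ by the reflection through the origin of the curve with label $-y$, traversed backwards. The two pieces meet because $\Psi$ is odd, and the whole curve is calibrated.

The transverse positions in $t\le-2$ and in $t\ge2$ form translates $G^-$ and $G^+$ of $G_\infty$, and the curves carry $G^-$ to $G^+$ by a translation. Let $f^-$ and $f^+$ be uniform on $[-3,-2]\times G^-$ and $[2,3]\times G^+$. These bounded densities are joined by moving each point along its curve from $t$ to $t+5$.

*Conclusion.* Let $\mathcal C$ be the closure of the union of the curves over $|t|\le3$. Keeping $u$ and $k$ unchanged on a neighbourhood of $\mathcal C$, extend them to a Lipschitz function and a weight on $\mathbb R^d$. Add to $k$ a smooth nonnegative function that vanishes exactly on $\mathcal C$, is large outside that neighbourhood, and is constant near infinity. Then $N^*(\nabla u)<k$ a.e. outside $\mathcal C$. The curves are still calibrated, so $u$ is optimal.

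An integrable minimal flow would satisfy $\int kN(\sigma)=\langle u,f\rangle=\int\nabla u\cdot\sigma$. It would therefore vanish a.e. outside $\mathcal C$. But $\mathcal C\cap\{|t|<1\}=(-1,1)\times Z$ is a null set. Testing $-\operatorname{div}\sigma=f$ with a function of $t$ that rises from $0$ to $1$ inside $(-1,1)$ gives $0=1$. So 4 fails. ∎

### 4.2 Sharpness of the exponent

In dimension three a beam can contract in one direction and later expand in another. This is responsible for the loss in (1.3).

**Theorem 4.3.** *Let $d\ge3$ and let $N$ be the $\ell^m$ norm with $1<m<2$. There is a weight $k$ with the following property. For all $1<p_\pm\le\infty$, there are data $f^\pm\in L^{p_\pm}$ whose minimal flow for $kN$ belongs to no $L^s$ with $s>r$, where $r'=p_-'+p_+'$.*

*Proof.* The norm $N$ is 2-uniformly convex, and $N^*$ is $C^2$ away from the origin since $m'>2$. Write $x=(t,y)$.

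*Step 1: a background solution.* Choose small, smooth, nonnegative and nonzero functions $\alpha_1(t)$ and $\alpha_2(t)$, supported in $(-1,-\frac12)$ and $(\frac12,1)$ respectively. Put $\alpha_i=0$ for $i\ge3$. With a cutoff $\chi_0$ equal to $1$ on $\{|y|\le2\}$, let
$$u_0=t+\chi_0(y)(\alpha_1y_1+\alpha_2y_2),\qquad k_0=N^*(\nabla u_0).$$
Let $k$ be $k_0$ plus a smooth, compactly supported, nonnegative function that vanishes for $|t|\le3$ and is positive on $\{\frac72\le|t|\le4,\ |y|\le2\}$.

For $|y|<2$ and small $\nabla\varphi$, the equation $N^*(\nabla u_0+\nabla\varphi)=k_0$ reads $\varphi_t+H(t,y,\nabla_y\varphi)=0$, where
$$H(t,y,\eta)=\partial_tu_0-\Big(k_0^{m'}-\sum_i|\alpha_i+\eta_i|^{m'}\Big)^{1/m'} .$$
This function is $C^2$ and vanishes at $\eta=0$. For $t\le0$ and $\eta=0$, the matrices $H_{\eta\eta}$ and $H_{\eta y}$ are multiples of $e_1\otimes e_1$. The first is nonnegative, and nonzero where $\alpha_1>0$. For $t\ge0$ the same holds with the index $2$.

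Consider the characteristics with $\eta=0$ through $(0,y)$, $|y|\le1$. Linearize along them, with an initial Hessian $\operatorname{diag}(S_1,S_2,0,\dots)$. The resulting matrix $Y(t)$ is diagonal, and its only entry different from $1$ is
$$Y_{11}=E_1(1-M_1S_1)\ \text{ for }t\le0,\qquad Y_{22}=E_2(1+M_2S_2)\ \text{ for }t\ge0. \tag{4.2}$$
Here $E_i(t,y)$ is bounded above and below by positive constants, and $0\le M_i(t,y)\le\bar M$. Moreover $M_i=0$ for $|t|\le\frac12$, and $M_i\ge c>0$ for $|t|\ge1$ on the relevant side.

*Step 2: an oscillating perturbation.* Fix a ball $\mathcal D\subset\{|y|<1\}$ and a cutoff $0\le\chi\le1$ supported in it, equal to $1$ on a smaller ball. Given small $\varepsilon_1,\varepsilon_2$, choose smooth 1-periodic functions $\Phi_i$ such that $\Phi_i''\le1/(2\bar M)$ everywhere and $\Phi_i''=-c_2/\varepsilon_i$ on an interval of length $\varepsilon_i$. This is possible for a fixed small $c_2>0$. Prescribe
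$$\varphi(0,y)=\delta^2\chi(y)\big(\Phi_1(y_1/\delta)-\Phi_2(y_2/\delta)\big).$$
Its gradient is $O(\delta)$, and its Hessian is $\operatorname{diag}(\chi\Phi_1'',-\chi\Phi_2'',0,\dots)+O(\delta)$.

As $\delta\to0$, the differential of the characteristic map differs from (4.2) by a term that tends to zero uniformly on $|t|\le4$. The entries in (4.2) are bounded below by a positive constant. So for small $\delta$ the characteristic map at each time is a local diffeomorphism. It agrees with the background flow outside $\operatorname{spt}\chi$, hence is a diffeomorphism. We obtain a classical solution $\varphi$ on $|t|\le4$. It is supported in the background tube through $\mathcal D$, and $\|\varphi\|_{C^1}\to0$ as $\delta\to0$.

Let $Z$ be the set where $\chi=1$ and each $y_i/\delta$, $i=1,2$, lies in the chosen interval modulo $1$. Then $|Z|\approx\varepsilon_1\varepsilon_2$, with constants depending on $\mathcal D$. On the characteristics through $Z$,
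$$\det Y\approx\frac1{\varepsilon_1}\ \text{ for }t\le-2,\qquad\det Y\approx1\ \text{ for }|t|\le\tfrac12,\qquad\det Y\approx\frac1{\varepsilon_2}\ \text{ for }t\ge2 .$$
In characteristic coordinates, move the uniform probability on $[-3,-2]\times Z$ to that on $[2,3]\times Z$. The resulting data and flow satisfy
$$\|f^-\|_{p_-}\approx\varepsilon_2^{-1/p_-'},\qquad\|f^+\|_{p_+}\approx\varepsilon_1^{-1/p_+'},\qquad\|\sigma\|_s\gtrsim(\varepsilon_1\varepsilon_2)^{-1/s'} .$$
Take $\varepsilon_2=n^{-p_-'}$ and $\varepsilon_1=n^{-p_+'}$. The norms of the data are then of order $n$, while $\|\sigma\|_s\gtrsim n^{r'/s'}$. If $s>r$, then $r'/s'>1$, so the ratio is unbounded.

*Step 3: superposition.* Carry out Step 2 in disjoint balls $\mathcal D_j$, with exponents $s_j\downarrow r$. After multiplying the masses by constants, we can arrange
$$\|f_j^-\|_{p_-}+\|f_j^+\|_{p_+}\le2^{-j},\qquad\|\sigma_j\|_{s_j}\ge2^j .$$
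The solutions $\varphi_j$ are supported in disjoint tubes. Cut them off in $t$ on $\frac72\le|t|\le4$. If each $\delta_j$ is small enough, $u_0+\sum\varphi_j$ is admissible for $kN$ and calibrates all the curves used.

Hence $\sum\sigma_j$ is minimal for the data $\sum f_j^\pm$, which we normalize to unit mass. It is the only minimal flow, by Proposition 2.1. It has compact support and belongs to no $L^s$ with $s>r$. ∎

## 5 Lagrangian and saddle point

Let $\Omega$ be a bounded connected Lipschitz open set whose closure contains the supports of the data. The Lagrangian of [4] is
$$\mathcal L(u,q,\sigma)=-\langle u,f\rangle+\int_\Omega\sigma\cdot(\nabla u-q),$$
with $q$ constrained by $q(x)\in B^*(x)$. We consider it on $H^1(\Omega)\times L^2\times L^2$. For a parameter $\varrho>0$, the algorithm ALG2 reads
$$\begin{aligned}u^{n+1}&\in\operatorname{argmin}_u\Big\{-\langle u,f\rangle+\int_\Omega\sigma^n\cdot\nabla u+\frac\varrho2\|\nabla u-q^n\|_2^2\Big\},\\ q^{n+1}&=\operatorname{proj}_{B^*(x)}\big(\nabla u^{n+1}+\sigma^n/\varrho\big),\\ \sigma^{n+1}&=\sigma^n+\varrho(\nabla u^{n+1}-q^{n+1}).\end{aligned}$$
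We say that $\overline\Omega$ is *geodesically convex* if any two of its points are joined within it by a minimizing geodesic of $(\mathbb R^d,d_L)$.

**Corollary 5.1.** *Let the data be bounded, and start ALG2 from any $(q^0,\sigma^0)\in L^2\times L^2$.*

1. *If $L$ satisfies the assumptions of Theorem 3.4 and $\overline\Omega$ is geodesically convex, then $\mathcal L$ has a saddle point, and $\sigma^n$ converges weakly in $L^2$ to the minimal flow.*
2. *If $N$ is not 2-uniformly convex, take the weight and data constructed in Theorem 4.2, and let $\Omega$ be a large ball. Then $\mathcal L$ has no saddle point, and $(\sigma^n)$ is unbounded in $L^2$.*

*Proof.* In both cases a minimal flow of the form (2.1) is carried by curves in $\overline\Omega$. So the problems in $\overline\Omega$ and in $\mathbb R^d$ have the same value. By duality, saddle points correspond to pairs consisting of an optimal potential and a minimal flow in $L^2(\Omega)$. Such a flow exists in the first case, by Theorem 3.4, and does not exist in the second.

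Let $\mathcal E(\sigma)=\int_\Omega L(x,\sigma)$, and let $\mathcal S\subset L^2(\Omega;\mathbb R^d)$ be the affine space of fields satisfying the divergence constraint with zero normal flux. Put $z^n=\sigma^n+\varrho q^n$. For $n\ge1$, the optimality conditions of the first two steps give
$$\sigma^n=\operatorname{prox}_{\varrho\mathcal E}(z^n),\qquad z^{n+1}=z^n+\operatorname{proj}_{\mathcal S}(2\sigma^n-z^n)-\sigma^n .$$
This is the Douglas–Rachford iteration for the sum of $\partial\mathcal E$ and the normal cone of $\mathcal S$. The zeros of this sum are the minimal flows in $L^2$. If a zero exists, $\sigma^n$ converges weakly to one, by Svaiter's theorem [19]. If none exists, $(z^n)$ is unbounded [10]. Since $(q^n)$ is bounded, $(\sigma^n)$ is then unbounded. ∎

Two questions remain outside these results. We do not know whether (H2) can be omitted from Theorem 3.4 when $d\ge3$. The weight built in Theorem 4.2 is $C^2$, and we do not claim the same characterization when only $C^\infty$ weights are allowed.
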